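# WHEN PROJECTION ON A CONVEX SET DESTROYS THE ALMOST SURE CONVERGENCE OF A STOCHASTIC APPROXIMATION PROCESS FOR LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear regression parameter $\theta$, known to lie in a closed convex set $K\subset\mathbb R^k$, is estimated by the normalized stochastic gradient process, with or without projection on $K$ at each step. For deterministic designs, independent centered errors and gains in $(0,1)$ satisfying the usual summability conditions, we determine when strong consistency of the unprojected process implies that of the projected one. The implication fails exactly when $k\ge3$, $\dim K\ge2$ and $\theta$ lies on a segment of the boundary of $K$. In that case, for any such gains and any i.i.d. errors of finite positive variance, we construct a design for which the unprojected process converges to $\theta$ with probability one and the projected process with probability zero, from every initial point. For gains $an^{-\alpha}$, $1/2<\alpha<1$, we construct a second design, whose empirical Gram matrix has a positive definite limit. For it the unprojected process is asymptotically normal, while the projected one fails with probability arbitrarily close to one on a prescribed compact set of initial points.

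**AMS Subj. Classification:** 62L20

**Key Words:** stochastic approximation, convex constraints, strong consistency, counterexample

## 1. Introduction

Let $K$ be a closed convex subset of $\mathbb R^k$, $\Pi$ the Euclidean projection on $K$, and $\theta$ a point of $K$ to be estimated. We are given:

- a *design*, that is, a deterministic sequence $(b_n)$ of nonzero vectors of $\mathbb R^k$;
- observations $Z_n=b_n'\theta+R_n$, where the errors $R_n$ are independent and centered;
- a deterministic sequence of gains $(a_n)$.

The *projected process* $(X_n)$ and the *free process* $(W_n)$ are defined by
$$X_{n+1}=\Pi\Big(X_n-a_n\frac{b_n}{\|b_n\|^2}(b_n'X_n-Z_n)\Big),\qquad W_{n+1}=W_n-a_n\frac{b_n}{\|b_n\|^2}(b_n'W_n-Z_n).$$
We call a process *consistent* if it converges to $\theta$ almost surely (a.s.) from every deterministic initial point, taken in $K$ for $(X_n)$ and in $\mathbb R^k$ for $(W_n)$. Suppose throughout:

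(H1a) $0<a_n<1$, $\ \sum a_n=\infty$, $\ \sum a_n^2<\infty$.

(H1b) $\sum a_n^2E[R_n^2]/\|b_n\|^2<\infty$.

Bennar and Monnez [3, Theorem 7] proved that $(X_n)$ is consistent under the following excitation condition. Time is divided into windows of bounded length, the smallest eigenvalue of $\sum b_jb_j'/\|b_j\|^2$ over a window is bounded away from zero, and the smallest gains of the windows have a divergent sum.

This condition does not involve $K$, and projection never increases the distance to $\theta$. One may therefore hope to improve their theorem to the statement that $(X_n)$ is consistent whenever $(W_n)$ is. We show that this statement is false precisely in the following situation:

(H2) $k\ge3$, $\dim K\ge2$, and $\theta$ belongs to a segment of positive length contained in the boundary of $K$ in $\mathbb R^k$.

The counterexamples use unit vectors $b_n$ and can be built for any errors satisfying:

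(H3) The $R_n$ are identically distributed, with variance $\sigma^2\in(0,\infty)$.

Section 2 contains the constructions and Section 3 the characterization. Section 4 treats designs with a convergent Gram matrix, and Section 5 the usual constraints.

We write $A'$ for the transpose, $\|A\|$ for the operator norm and $P_L$ for the orthogonal projector on a subspace $L$. A unit vector $v$ is *feasible* if $\theta+\rho v\in K$ for some $\rho>0$. The letter $C$ denotes constants which may change from line to line. In Section 2 and in all proofs we translate $K$ so that $\theta=0$.

## 2. Lemmas

Put $u_n=b_n/\|b_n\|$, $M_n=I-a_nu_nu_n'$ and $\beta_n=\sum_{j\ge n}a_j^2E[R_j^2]/\|b_j\|^2$. Then $X_{n+1}=\Pi(M_nX_n+a_nR_nu_n/\|b_n\|)$, and
$$\|M_nx\|^2\le\|x\|^2-a_n(u_n'x)^2. \tag{1}$$
For $m\ge n$, define the noiseless maps
$$\Phi_{m,n}=M_{m-1}\cdots M_n,\qquad \Psi_{m,n}=(\Pi M_{m-1})\circ\cdots\circ(\Pi M_n).$$
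They are nonexpansive and fix $0$. We often use the fact that, for nonexpansive maps $G_i$ and any points $y_i$,
$$\|G_q\circ\cdots\circ G_1(y_0)-y_q\|\le\sum_{i=1}^q\|G_i(y_{i-1})-y_i\|. \tag{2}$$

**Lemma 1** *Assume H1a, b. Then:*

*(a) $\|X_n\|$ converges a.s., $E\|X_n\|^2\le\|X_1\|^2+\beta_1$, and $\sum a_nE(u_n'X_n)^2<\infty$.*

*(b) $E\|X_m-\Psi_{m,n}(X_n)\|^2\le\beta_n$ for $m\ge n$.*

*(c) If $\Psi_{m,n}(y)\to0$ as $m\to\infty$, for all $n$ and all $y\in K$, then $(X_n)$ is consistent.*

*(d) $(W_n)$ is consistent if and only if $\Phi_{m,n}\to0$ as $m\to\infty$, for all $n$.*

These facts are standard. The criterion (d) goes back to Chen and Guo [4].

**Proof.** By (1),
$$E\big[\|X_{n+1}\|^2\mid R_1,\dots,R_{n-1}\big]\le\|X_n\|^2-a_n(u_n'X_n)^2+\beta_n-\beta_{n+1}.$$
Thus $\|X_n\|^2+\beta_n$ is a nonnegative supermartingale, and (a) follows. The same computation for $X_j-\Psi_{j,n}(X_n)$ gives (b). Under the hypothesis of (c), Fatou's lemma and (b) give $E[\lim_m\|X_m\|^2]\le\beta_n$ for all $n$, which proves (c).

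Taking $K=\mathbb R^k$ gives sufficiency in (d). Conversely, two free processes started at $x$ and $y$ differ at time $m$ by $\Phi_{m,1}(x-y)$. Consistency therefore gives $\Phi_{m,1}\to0$, and $\Phi_{n,1}$ is invertible since $a_j<1$. ∎

We now build designs from finite pieces. Let $L\ne\mathbb R^k$ be a subspace, $Q=I-P_L$, and $f_1,\dots,f_h$ an orthonormal basis of $L^\perp$. The *load* of $f_i$ is the sum of the gains $a_j$ at the times when $u_j=f_i$, counted from the start of the piece. The *balanced rule for $L$* takes for $u_j$ a basis vector of smallest current load. The largest load then exceeds the smallest by at most the last gain it received.

An *$N$-phase of $L$* starts at a time $n$ such that
$$\sup_{j\ge n}a_j\le N^{-5}, \tag{3}$$
and follows the balanced rule until the first time $m$ when all loads are at least $N$. Its total gain lies between $hN$ and $h(N+1)$. For $y\in K$, define the averaged sequence
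$$\hat y_n=y,\qquad \hat y_{j+1}=\Pi(\hat y_j-\epsilon_jQ\hat y_j),\qquad \epsilon_j=a_j/h. \tag{4}$$

**Lemma 2** *Assume H1a. There is $C$, depending only on $k$, such that for every $N$-phase of $L$ and every $y\in K$:*

*(a) $\|\Phi_{m,n}-P_L\|\le\exp(-N)$, and $\Psi_{m,n}$ fixes every point of $K\cap L$.*

*(b) $\|\Psi_{m,n}(y)-\hat y_m\|\le C\|y\|/N^2$.*

*(c) If $P_Ly\in K$, then $\|\Psi_{m,n}(y)-P_Ly\|\le C\|y\|/N^2$.*

**Proof.** Each $M_j$ is the identity on $L$, and $\Phi_{m,n}$ multiplies $f_i$ by a number in $[0,\exp(-N)]$. This gives (a).

For (b), put $\Delta_j=\Psi_{j,n}(y)-\hat y_j$ and $D_j=a_j(u_ju_j'-Q/h)$. We have $\|\hat y_j\|\le\|y\|$, $\|\Delta_j\|\le2\|y\|$ and $\|D_j\|\le a_j$. Hence
$$\|\Delta_{j+1}\|^2\le\|M_j\Delta_j-D_j\hat y_j\|^2\le\|\Delta_j\|^2-2\langle\Delta_j,D_j\hat y_j\rangle+5a_j^2\|y\|^2.$$
The partial sums of the $D_j$ have norm at most $N^{-5}$, because the loads differ by at most $N^{-5}$. Also $\|\hat y_{j+1}-\hat y_j\|\le a_j\|y\|$ and $\|\Delta_{j+1}-\Delta_j\|\le2a_j\|y\|$. Summation by parts gives
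$$\Big|\sum_{j=n}^{m-1}\langle\Delta_j,D_j\hat y_j\rangle\Big|\le N^{-5}\Big(2+4\sum_{j=n}^{m-1}a_j\Big)\|y\|^2.$$
Since $\sum_{j=n}^{m-1}a_j^2\le CN^{-4}$, we get $\|\Delta_m\|^2\le CN^{-4}\|y\|^2$.

In case (c), the sequence (4) stays on the segment $[y,P_Ly]\subset K$, and $\|\hat y_m-P_Ly\|\le\exp(-N)\|y\|$. We conclude by (b). ∎

The next lemma turns H2 into a sliding motion along the boundary.

**Lemma 3** *Assume H1a and H2. There exist orthonormal vectors $e,z,g$, an angle $\phi\in(0,\pi/2)$ and positive constants $r,s_0,C$ with the following properties. Put*
$$w=\cos\phi\,z+\sin\phi\,g,\qquad e_s=\cos s\,e+\sin s\,z,\qquad L_0=\operatorname{span}(e,w).$$

*(a) $\rho e_s\in K$ for $0\le\rho\le2r$ and $0\le s\le s_0$.*

*(b) For every $N$-phase of $L_0$, $0\le\rho\le r$ and $0\le s\le s_0$,*
$$\|\Psi_{m,n}(\rho e_s)-\rho e\|\le C\rho\,(s^2+N^{-2}).$$

**Proof.** Choose a unit vector $e$ and $t>0$ such that $[0,te]$ lies in the boundary of $K$. A supporting hyperplane at the midpoint of this segment contains the segment. So there is a unit vector $\nu\perp e$ with $\langle\nu,y\rangle\le0$ on $K$.

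Let $\Gamma$ be the closed convex cone generated by $P_{e^\perp}K$, and $\Gamma^\circ$ its polar cone in $e^\perp$. We have $\Gamma\ne\{0\}$ because $\dim K\ge2$, and $\nu\in\Gamma^\circ$. The two cones thus meet the unit sphere of $e^\perp$ in disjoint non-empty closed sets. This sphere is connected because $k\ge3$, so it contains a vector $w\notin\Gamma\cup\Gamma^\circ$.

Since $w\notin\Gamma^\circ$, some $y^*\in K$ satisfies $\langle y^*,w\rangle>0$. Let $z$ be the unit vector in the direction of $P_{e^\perp}y^*$. Then $z\in\Gamma$, so $z\ne w$ and $0<\langle z,w\rangle<1$. This defines $\phi$ and $g$. The triangle with vertices $0,te,y^*$ lies in $K$, which gives (a) for some $r>0$ and $s_0\le1$.

For (b), consider (4) with $y=\rho e_s$, and write
$$\hat y_j=t_je+\eta_j,\qquad \eta_j=p_jw+Q\hat y_j\in\Gamma.$$
Each step of (4) is nonexpansive and fixes $0$ and $2\rho e$. Hence $t_j\le\rho$ and
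$$2\rho-t_j\le\|2\rho e-\rho e_s\|=\rho\sqrt{5-4\cos s}\le\rho(1+s^2).$$
Thus $\rho(1-s^2)\le t_j\le\rho$, and in particular $t_je\in K$.

The point $\hat y_j-\epsilon_jQ\hat y_j$ is at distance $\epsilon_j|p_j|$ from $(1-\epsilon_j)\hat y_j+\epsilon_jt_je\in K$. Projection moves it by at most this distance, so
$$|p_{j+1}-p_j|\le\epsilon_j|p_j|. \tag{5}$$
As $p_n=\rho\sin s\cos\phi\ge0$, all the $p_j$ are nonnegative.

Since $w\notin\Gamma$, the map $Q$ vanishes only at $0$ on the closed cone $\{\eta\in\Gamma:\langle\eta,w\rangle\ge0\}$. By compactness, $\|Q\eta\|^2\ge\kappa\|\eta\|^2$ on this cone for some $\kappa>0$. Therefore
$$\|\eta_{j+1}\|^2\le\|\hat y_{j+1}-t_je\|^2\le\|\eta_j-\epsilon_jQ\eta_j\|^2\le(1-\kappa\epsilon_j)\|\eta_j\|^2.$$
Since $\sum\epsilon_j\ge N$, we obtain $\|\hat y_m-\rho e\|\le\rho s^2+\rho\exp(-\kappa N/2)$. Lemma 2(b) completes the proof. ∎

We now repeat this motion. Each cycle turns both processes through a small angle $s$. The projected point slides back with an error $O(s^2)$, whereas the free point keeps a displacement of order $s$. After a number of cycles of order $1/s$ the two points are almost orthogonal, and the free one can be sent near $0$ while the other stays in place.

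The device of turning a vector at little cost, by projecting on many nearby subspaces, is classical; see Hundal [5] and Kopecká and Paszkiewicz [6].

**Lemma 4** *Assume H1a and H2, and let $v,\tilde v$ be feasible. There exist $r>0$, $C$ and $N_0$ with the following property. For every integer $N\ge N_0$ and every $n$ satisfying (3), there are $m>n$ and unit vectors $u_n,\dots,u_{m-1}$ such that*
$$\sum_{j=n}^{m-1}a_j\le CN^4,\qquad \|\Phi_{m,n}\|\le\frac CN,\qquad \|\Psi_{m,n}(\rho v)-\rho\tilde v\|\le\frac{C\rho}N\quad(0\le\rho\le r).$$

We call this piece of design an *$N$-block from $v$ to $\tilde v$*.

**Proof.** Use the notation of Lemma 3, and suppose first that $v=\tilde v=e$. Put $J=N^2$ and $s=\pi/(2N\cos\phi)$, and choose $N_0\ge2$ so that $s\le s_0$.

Let $w_0=w,w_1,\dots,w_J=g$ divide the short arc from $w$ to $g$ into equal parts, and let $L_i=\operatorname{span}(e,w_i)$. Let $U$ be the rotation of $\operatorname{span}(e,z)$ taking $e$ to $e_s$, extended by the identity on the orthogonal complement. A *cycle* consists of the $N$-phases of
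$$L_1,\dots,L_J,\quad UL_J,UL_{J-1},\dots,UL_0,\quad L_0,$$
in this order. The block consists of an $N$-phase of $\mathbb Re$, then $N$ cycles, then another $N$-phase of $\mathbb Re$. It has $O(N^3)$ phases, so its total gain is $O(N^4)$.

*The projected map.* The first $J$ phases of a cycle fix $\rho e$. The projection of $\rho e$ on $UL_J=\operatorname{span}(e_s,g)$ is $\rho\cos s\,e_s\in K$. By Lemma 2(c), the next phase thus sends $\rho e$ to within $C\rho/N^2$ of $\rho e_s$. The following $J$ phases fix $\rho e_s$. By Lemma 3(b), the last phase sends $\rho e_s$ to within $C\rho/N^2$ of $\rho e$. By (2), the whole block moves $\rho e$ by at most $C\rho/N$.

*The free map.* Let $A$ be the product of the orthogonal projectors on the successive subspaces of a cycle, and put
$$\lambda=\cos^J\big((\pi/2-\phi)/J\big)=1-O(N^{-2}).$$
The first $J$ projectors send $e$ to $e$ and $w$ to $\lambda g$. The next $J+1$ send $e$ to $\cos s\,Ue$ and $g=Ug$ to $\lambda Uw$. Moreover $Ue=e+sz+O(s^2)$, $Uw=w-s\cos\phi\,e+O(s^2)$ and $P_{L_0}z=\cos\phi\,w$. Hence
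$$Ae=\cos s\,P_{L_0}Ue=e+\frac{\pi}{2N}w+O(N^{-2}),$$
$$Aw=\lambda^2P_{L_0}Uw=w-\frac{\pi}{2N}e+O(N^{-2}).$$
So $A$ maps $L_0$ into itself, has norm at most $1$, and is within $C/N^2$ on $L_0$ of the rotation of angle $\pi/(2N)$. Consequently $\|A^Ne-w\|\le C/N$. As $w\perp e$,
$$\|P_{\mathbb Re}A^NP_{\mathbb Re}\|\le C/N.$$
By Lemma 2(a), $\Phi_{m,n}$ differs from this product by at most $CN^3\exp(-N)$.

*General directions.* If two feasible vectors are not opposite, $K$ contains a circular sector of positive radius between them. Divide its arc into $N$ equal parts, with directions $v_0,\dots,v_N$, and run the $N$-phases of $\mathbb Rv_1,\dots,\mathbb Rv_N$. For $\rho$ at most the radius, Lemma 2(c) shows that the $i$-th phase sends $\rho v_{i-1}$ to within $C\rho/N^2$ of $\rho v_i$. The total error is at most $C\rho/N$. Opposite vectors can be joined through a third feasible vector, since $\dim K\ge2$.

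Place such a passage from $v$ to $e$ before the block, and one from $e$ to $\tilde v$ after it. This does not increase the norm of the free map. ∎

The blocks protect points away from $0$. To obtain failure with probability one, we also need the errors to move the process away from $0$.

Under H2, let $F$ be the linear span of $K$. We fix a unit vector $v\in F$ and numbers $t\ge0$, $c>0$ such that $K$ contains the closed ball of $F$ with center $tv$ and radius $c$. They are chosen as follows.

- *Case A: $0$ is in the relative interior of $K$.* Take $t=0$ and any $v$.
- *Case B: otherwise.* Take $t>0$ and $v$ such that, in addition, $\langle v,y\rangle\ge0$ on $K$.

To justify Case B, let $G$ be the set of positive multiples of relative interior points of $K$, and let $G^*=\{x\in F:\langle x,y\rangle\ge0\text{ on }K\}$. If these convex cones were disjoint, some nonzero $x\in F$ would be nonnegative on $G$ and nonpositive on $G^*$. Then $x\in G^*$ and $\|x\|^2\le0$, which is absurd. As $0\notin G$, we can take $v\in G\cap G^*$.

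In both cases $cv\in K$, and
$$\|\Pi x\|<c\ \Longrightarrow\ \langle\Pi x,v\rangle\ge\langle x,v\rangle,\quad\text{with equality in Case A.} \tag{6}$$
Indeed, $d=P_F(x-\Pi x)$ satisfies $\langle d,y-\Pi x\rangle\le0$ on $K$. If $d\ne0$, taking $y=tv+cd/\|d\|$ gives $t\langle d,v\rangle\le(\|\Pi x\|-c)\|d\|<0$. Thus $d=0$ in Case A, and $\langle d,v\rangle\le0$ in Case B.

From now on, $Q=I-vv'$. For $\delta>0$, a *$\delta$-rest* is the following infinite continuation of a finite design. Choose later times $m_1<m_2<\cdots$ with $a_{m_1}\le\delta/2$ and $a_{m_{i+1}}\le2^{-i}a_{m_i}$, so that $\sum a_{m_i}\le\delta$. Put $u_{m_i}=v$, and follow the balanced rule for $\mathbb Rv$ at all other times.

**Lemma 5** *Assume H1a, H2 and H3, and continue any finite design of unit vectors by a $\delta$-rest. For every compact $B\subset K$ and $\varepsilon>0$, there is $\eta>0$ such that, for all large $m$ and all $X_1\in B$,*
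$$P\big(\|X_m\|\ge\eta,\ \|QX_m\|\le\eta/10\big)\ge1-\varepsilon. \tag{7}$$

**Proof.** *First, $\lim\|X_j\|>0$ a.s. for each $X_1$.* Put $p_j=\langle X_j,v\rangle$, and let $\chi_j=1$ if $p_j\ge0$ and $\chi_j=-1$ otherwise. In Case B, $p_j$ is always nonnegative. By (6), in both cases, on the event $\{X_j\to0\}$ we have for large $j$
$$|p_{j+1}|\ge\begin{cases}(1-a_j)|p_j|+a_j\chi_jR_j&\text{if $j$ is one of the $m_i$,}\\ |p_j|&\text{otherwise.}\end{cases}$$
Choose $\gamma>0$ with $P(R_1>\gamma)\ge\gamma$ and $P(R_1<-\gamma)\ge\gamma$. By the conditional Borel–Cantelli lemma, a.s. $\chi_{m_i}R_{m_i}>\gamma$ for infinitely many $i$. The variables
$$\zeta_i=a_{m_i}^{-1}\sum_{l>i}a_{m_l}|R_{m_l}|$$
satisfy $E\zeta_i\le2^{1-i}\sigma$, so $\zeta_i\to0$ a.s. On $\{X_j\to0\}$, a sufficiently large $i$ with $\chi_{m_i}R_{m_i}>\gamma$ gives
$$\liminf_j|p_j|\ge a_{m_i}\Big(\gamma\prod_l(1-a_{m_l})-\zeta_i\Big)>0.$$
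So this event is negligible, and Lemma 1(a) gives the claim.

*Second, $E\|QX_m\|^2\to0$ for each $X_1$.* Fix $\tau>0$, and let $m^*$ be the first index with $\sum_{m\le j<m^*}a_j\ge\tau$. The differences between the loads tend to zero, so
$$\sum_{m\le j<m^*}a_ju_ju_j'\longrightarrow\frac{\tau Q}{k-1}\qquad(m\to\infty).$$
Since $\|X_{j+1}-X_j\|\le a_j(\|X_j\|+|R_j|)$, Minkowski's inequality gives $E\|X_j-X_m\|^2\le C\tau^2$ for $m\le j<m^*$, with $C$ independent of $m$ and $\tau$. Hence
$$\frac{\tau}{k-1}\limsup_mE\|QX_m\|^2\le2\limsup_m\sum_{j\ge m}a_jE(u_j'X_j)^2+2C\tau^3=2C\tau^3,$$
by Lemma 1(a). Let $\tau\to0$.

*Finally, the bounds are uniform on $B$.* For each $x\in B$, choose $\eta_x>0$ such that the process started at $x$ satisfies $P(\|X_m\|\ge2\eta_x)\ge1-\varepsilon/2$ for large $m$. Cover $B$ by finitely many open balls with centers $x$ and radii $\eta_x$, and let $\eta$ be the smallest radius. The map $X_1\mapsto X_m$ is nonexpansive, so $P(\|X_m\|\ge\eta)\ge1-\varepsilon/2$ on $B$ for large $m$. The second claim, applied to a finite $(\eta/20)$-net of $B$, gives $P(\|QX_m\|\le\eta/10)\ge1-\varepsilon/2$ on $B$ for large $m$. ∎

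**Lemma 6** *Assume H1a, b and H2, and let $0<r\le c$. Suppose that (7) holds at a time $m$, that $\beta_m\le\varepsilon\eta^2$, and that*
$$\|\Psi_{j,m}(\rho v)\|\ge3\rho/4\qquad(j\ge m,\ 0\le\rho\le r). \tag{8}$$
*Then $P(X_n\to0,\ \|X_m\|\le r)\le5\varepsilon$.*

**Proof.** In Case A, $\Pi=P_F$ on the ball of radius $c$. The maps $\Psi_{j,m}$ are therefore linear there, and (8) extends to negative $\rho$, with $|\rho|$ on the right. In Case B, $\langle X_m,v\rangle\ge0$.

Suppose that the event in (7) occurs and that $\|X_m\|\le r$. In both cases we can apply (8) to $\rho=\langle X_m,v\rangle$, for which $|\rho|\ge9\eta/10$. For all $j\ge m$ this gives
$$\|\Psi_{j,m}(X_m)\|\ge\frac34\cdot\frac{9\eta}{10}-\frac{\eta}{10}>\frac\eta2.$$
If also $X_n\to0$, then $\liminf_j\|X_j-\Psi_{j,m}(X_m)\|^2\ge\eta^2/4$. By Lemma 1(b), Fatou's lemma and Markov's inequality, this has probability at most $4\beta_m/\eta^2\le4\varepsilon$. ∎

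## 3. Theorems of preservation and loss of almost sure convergence

**Theorem 7** *Assume H1a, b, and suppose that H2 does not hold. If $(W_n)$ is consistent, then so is $(X_n)$.*

**Proof.** By Lemma 1(d), $\Phi_{m,i}\to0$ for all $i$. By Lemma 1(c), it suffices to show that every trajectory $y_j=\Psi_{j,n}(y)$, $y\in K$, tends to $0$. Suppose instead that $\|y_j\|$ decreases to $\ell>0$.

The vector $d_j=M_jy_j-y_{j+1}$ is an outer normal to $K$ at $y_{j+1}$. As $0\in K$, we have $\langle d_j,y_{j+1}\rangle\ge0$. By (1),
$$\|y_{j+1}\|^2+2\langle d_j,y_{j+1}\rangle\le\|y_j\|^2-a_j(u_j'y_j)^2.$$
Therefore
$$\sum a_j(u_j'y_j)^2<\infty,\qquad\sum\langle d_j,y_{j+1}\rangle<\infty. \tag{9}$$
Since $K\ne\{0\}$, one of the following cases occurs.

*Case 1: no boundary segment contains $0$.* Consider the pairs $(x,\nu)$ with $x\in K$, $\ell\le\|x\|\le\|y\|$, and $\nu$ a unit outer normal at $x$. They form a compact set. On it $\langle\nu,x\rangle>0$, since equality would put $[0,x]$ in a supporting hyperplane, hence in the boundary. So $\|d_j\|\le C\langle d_j,y_{j+1}\rangle$, and $\sum\|d_j\|<\infty$ by (9). Now
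$$\|y_m\|\le\|\Phi_{m,i}y_i\|+\sum_{j\ge i}\|d_j\|.$$
Letting $m\to\infty$ and then $i\to\infty$ gives $\ell=0$, a contradiction.

*Case 2: $\dim K=1$, or $\dim K=k=2$.* If $\dim K=1$, let $v_j$ be a fixed unit vector spanning $K$. Otherwise let $v_j=y_j/\|y_j\|$. Put $\mu_j=|u_j'v_j|$. By (9), $\omega_i=\sum_{j\ge i}a_j\mu_j^2$ tends to $0$. Since $\|y_{j+1}-y_j\|\le a_j|u_j'y_j|$, we have
$$\|v_{j+1}-v_j\|\le2a_j\mu_j.$$
Fix $i$, and put $x_j=\Phi_{j,i}v_i$ and $\xi_j=|u_j'x_j|$. By (1), $\|x_j\|\le1$ and $\sum_{j\ge i}a_j\xi_j^2\le1$. Write
$$\langle x_{j+1},v_{j+1}\rangle-\langle x_j,v_j\rangle=\langle x_{j+1}-x_j,v_{j+1}\rangle+\langle x_j,v_{j+1}-v_j\rangle.$$
The first term has modulus at most $3a_j\mu_j\xi_j$. The second vanishes if $\dim K=1$.

If $k=2$, the component of $x_j$ orthogonal to $v_j$ has norm $|\det(x_j,v_j)|\le\mu_j+\xi_j$, as one sees in an orthonormal basis containing $u_j$. Also $|\langle v_j,v_{j+1}-v_j\rangle|=\frac12\|v_{j+1}-v_j\|^2\le2a_j\mu_j^2$. The second term thus has modulus at most $4a_j\mu_j^2+2a_j\mu_j\xi_j$.

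Summing and using the Cauchy–Schwarz inequality, we obtain
$$\langle x_m,v_m\rangle\ge1-4\omega_i-5\sqrt{\omega_i}\qquad(m\ge i).$$
For large $i$, this contradicts $\Phi_{m,i}\to0$. ∎

**Theorem 8** *Assume H1a, H2 and H3. There exists a design of unit vectors, depending on $K$, $\theta$, the gains and the law of the errors, such that $(W_n)$ is consistent and, for every $X_1\in K$,*
$$\lim_{n\to\infty}\|X_n-\theta\|>0\quad a.s.$$

For the free process, work on weak excitation, from Chen and Guo [4] to Yao and Zhang [7], proceeds through the criterion $\Phi_{m,n}\to0$. Theorem 8 shows that this criterion is no longer sufficient after projection. Al-Ghattas [2] recently showed that tightening a correct convex constraint can increase the risk of least squares at a fixed noise level. Here a correct constraint destroys consistency itself.

**Proof.** Let $v$ and $c$ be as in (6). Let $r\le c$ and $C$ be given by Lemma 4 for blocks from $v$ to $v$. For unit vectors, $\beta_m=\sigma^2\sum_{j\ge m}a_j^2$ does not depend on the design.

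We proceed in stages $l=1,2,\dots$, with $\delta_l=2^{-l-3}$. At stage $l$, continue the design already constructed by a $\delta_l$-rest. Apply Lemma 5 with $B=K\cap\{\|x\|\le l\}$ and $\varepsilon=1/l$, obtaining $\eta_l$. Choose $N\ge N_0$ with $C/N\le\delta_l$. Interrupt the rest at a time $n_l$ so large that (3) and (7) hold there and $\beta_{n_l}\le\eta_l^2/l$. End the stage with an $N$-block from $v$ to $v$.

The free map of the $l$-th block has norm at most $\delta_l$. So $(W_n)$ is consistent by Lemma 1(d).

Let $0\le\rho\le r$. The noiseless steps with $u_j\perp v$ fix $\rho v$, and those with $u_j=v$ move it by $a_j\rho$. Thus the $l$-th rest and the $l$-th block each move $\rho v$ by at most $\delta_l\rho$. Since $2\sum\delta_l=1/4$, inequality (2) gives $\|\Psi_{j,n_l}(\rho v)-\rho v\|\le\rho/4$ whenever $j>n_l$ is the end of a stage. The norm $\|\Psi_{j,n_l}(\rho v)\|$ is nonincreasing in $j$, so (8) holds with $m=n_l$.

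By Lemma 6, for $l\ge\|X_1\|$,
$$P(X_n\to0,\ \|X_{n_l}\|\le r)\le5/l.$$
Letting $l\to\infty$ gives $P(X_n\to0)=0$, and Lemma 1(a) concludes. ∎

Say that *$K$ preserves consistency at $\theta$* if consistency of $(W_n)$ implies that of $(X_n)$ for all designs, gains and errors satisfying H1a, b. Theorems 7 and 8 give:

**Corollary 9** *The set $K$ preserves consistency at $\theta$ if and only if $k\le2$, or $\dim K\le1$, or $\theta$ lies on no segment of positive length in the boundary of $K$.*

*Remark.* Under H2, the failure cannot be avoided by replacing $\Pi$ with another nonexpansive retraction $T$ of $\mathbb R^k$ onto $K$. In Lemmas 2 to 4, only (5) uses a further property of $\Pi$. Since $\|Tx-x\|\le2\operatorname{dist}(x,K)$, inequality (5) holds for $T$ with $2\epsilon_j\le1$ in place of $\epsilon_j$, which suffices. Take $R_n=0$ and $X_1=\theta+re$. Use infinitely many blocks from $e$ to $e$ with $\sum C/N\le1/2$, and vectors orthogonal to $e$ at all other times. Then $(W_n)$ is consistent, whereas $\|X_n-\theta\|\ge r/2$ for all $n$ and every such $T$.

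## 4. Application to designs with a convergent Gram matrix

The loss of consistency also occurs when the design is well conditioned and the free process converges at its usual rate. Suppose:

(H4) $a_n=an^{-\alpha}$, with $0<a<1$ and $1/2<\alpha<1$.

Let $v_1,\dots,v_q$ be feasible vectors which are not all collinear; they exist under H2. Then the matrix
$$\Sigma=\frac1{k-1}\Big(I-\frac1q\sum_{i=1}^qv_iv_i'\Big)$$
is positive definite.

**Theorem 10** *Assume H2, H3 and H4. For every compact $B\subset K$ and $\varepsilon>0$, there exists a design of unit vectors such that:*

*(a) $\frac1n\sum_{j=1}^nb_jb_j'\to\Sigma$.*

*(b) $(W_n)$ is consistent. For every $W_1$, $E\|W_n-\theta\|^2\sim k\sigma^2a_n/2$, and $a_n^{-1/2}(W_n-\theta)$ converges in law to $\mathcal N(0,\sigma^2I/2)$.*

*(c) For every $X_1\in B$, $P(X_n\to\theta)\le\varepsilon$.*

Bennar and Monnez present their theorem as completing, for linear regression, a conjectured theorem of Albert and Gardner [1, p. 103]. Theorem 10 shows that their condition on windows cannot be replaced by its Cesàro version (a), even if all of (b) is assumed as well.

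**Proof.** Extend $(v_l)$ periodically, and let $v$ and $c$ be as in (6). Choose $r\le c$, $C$ and $N_0$ valid in Lemma 4 for all pairs taken from $v,v_1,\dots,v_q$. Fix an integer $\gamma\ge10/(1-\alpha)$. Put $n_l=l^\gamma$, and call $[n_l,n_{l+1})$ the $l$-th *epoch*.

*The design.* Use arbitrary unit vectors up to a time $n$, followed by an $N$-phase of $\{0\}$. By Lemmas 1(a), 1(b) and 2(c), at every time $j$ after this phase, whatever the continuation,
$$E\|X_j\|^2\le CN^{-4}(\|X_1\|^2+\beta_1)+2\beta_n.$$
Choose $N$, then $n$, so large that $P(\|X_j\|>r)\le\varepsilon$ for all such $j$ and all $X_1\in B$.

Continue with a $1$-rest, and let $\eta$ be given by Lemma 5. Interrupt the rest at time $n_{l_0}$. We take $l_0$ large, in particular so that $l_0^2\ge N_0$, (7) holds at $n_{l_0}$, $\beta_{n_{l_0}}\le\varepsilon\eta^2$ and $\sum_{l\ge l_0}C/l^2\le1/4$.

Begin each epoch $l\ge l_0$ with an $l^2$-block from $v_{l-1}$ to $v_l$, or from $v$ to $v_{l_0}$ if $l=l_0$. For the remainder of the epoch, run cyclically through an orthonormal basis of $v_l^\perp$.

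Condition (3) holds because $\alpha\gamma>10$. The block has total gain $O(l^8)$, while the total gain of the epoch is of order $l^{\gamma(1-\alpha)-1}\ge l^9$. The ratio of the extreme gains of an epoch tends to $1$. So, for $l_0$ large, the block fits in its epoch and occupies a fraction $O(1/l)$ of it.

*Proof of (a).* The average of $u_ju_j'$ over epoch $l$ is $(I-v_lv_l')/(k-1)+o(1)$. Consecutive epochs have asymptotically equal lengths, and these lengths are $o(n_l)$. Grouping the epochs $q$ at a time gives (a).

*Proof of (c).* The steps following the block of epoch $l$ fix $\rho v_l$. By (2), for $0\le\rho\le r$ and $l\ge l_0$,
$$\|\Psi_{n_{l+1},n_{l_0}}(\rho v)-\rho v_l\|\le\rho/4.$$
So (8) holds with $m=n_{l_0}$. Lemma 6 gives $P(X_n\to0)\le6\varepsilon$, and it suffices to carry out the construction with $\varepsilon/6$.

*Proof of (b).* The free map of each epoch $l\ge l_0$ has norm at most $1/4$, so $(W_n)$ is consistent. Since $a_{n_l}/a_{n_{l+1}}\to1$, this geometric contraction also gives $\|\Phi_{m,j+1}\|\le Ca_m/a_j$ for all $j<m$. In the representation
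$$W_m=\Phi_{m,1}W_1+\sum_{j<m}a_j\Phi_{m,j+1}u_jR_j, \tag{10}$$
the first term and all the coefficients of the $R_j$ are therefore $O(a_m)$, uniformly in $j$.

Let $V_j$ be the covariance matrix of $W_j$, and $s_j=\sigma^2a_j/(2-a_j)$. We have
$$V_{j+1}=M_jV_jM_j+\sigma^2a_j^2u_ju_j',\qquad s_jI=s_jM_j^2+\sigma^2a_j^2u_ju_j'.$$
Thus $S_j=V_j-s_jI$ satisfies $S_{j+1}=M_jS_jM_j+(s_j-s_{j+1})I$. For $l\ge l_0$ and $n_{l+1}\le m\le n_{l+2}$, it follows that
$$\|S_m\|\le\tfrac1{16}\|S_{n_l}\|+s_{n_l}-s_m.$$
Since $s_{n_l}/s_{n_{l+2}}\to1$, we get first $\|S_{n_l}\|=o(s_{n_l})$ and then $\|S_m\|=o(s_m)$. Hence $V_m/a_m\to\sigma^2I/2$, which gives the mean square error.

After division by $\sqrt{a_m}$, the coefficients in (10) tend to $0$ uniformly and the sum of their squared norms is bounded. By H3, Lindeberg's condition holds, and the convergence in law follows. ∎

## 5. Application to norm, sign and equality constraints

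The two examples of constraints in [3] are a bound on $\|\theta\|$ and the nonnegativity of its components. In dimension at least three they behave differently.

**Corollary 11**

*(a) If the boundary of $K$ contains no segment, in particular if $K$ is a Euclidean ball, then $K$ preserves consistency at all its points.*

*(b) If $k\ge3$ and $K$ is a polyhedron with non-empty interior, then $K$ preserves consistency exactly at its interior points.*

*(c) If $2\le\dim K<k$, then $K$ preserves consistency at none of its points.*

*(d) Assume H3 and H4. If $k\ge3$, $K=[0,\infty)^k$ and some component of $\theta$ is zero, then the conclusions of Theorem 10 hold with $\Sigma=I/k$.*

**Proof.** Every boundary point of the polyhedron in (b) lies in a facet, hence on a boundary segment. In (c), $K$ is its own boundary. So (a), (b) and (c) follow from Corollary 9. In (d), H2 holds and the vectors of the canonical basis are feasible. Taking them as $v_1,\dots,v_k$ gives $\Sigma=I/k$. ∎

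In all these counterexamples the loss is caused by feeding the projected point back into the recursion. The estimator $\Pi(W_n)$ also takes its values in $K$, and it remains consistent because $\|\Pi(W_n)-\theta\|\le\|W_n-\theta\|$.
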